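\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Long Steps in Regularized Kaczmarz Algorithms\\ and the Statistical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
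\maketitle

\begin{abstract}
Regularized Kaczmarz algorithms recover a structured vector or tensor from one measurement at a time. For a $1$-strongly convex objective, their convergence theory requires a stepsize $t<2$, although much longer steps work in experiments. In this work, we show that with independent Gaussian measurements in $\R^n$ the bound $2$ can be replaced by $2n/\delta$, to leading order and with high probability. Here $\delta$ is the statistical dimension of the descent cone, that is, the number of measurements that convex recovery needs. The result holds for every strongly convex objective, and the constant $2$ is optimal. Under an error bound for the objective alone, the number of iterations per digit drops from order $n$ to order $\delta$. For a fixed underdetermined system whose rows are reused at random, we obtain the same stepsize up to a constant and a logarithmic factor. Applications include sparse tensors under t-product measurements and tensor nuclear norm minimization.
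\end{abstract}

\section{Introduction}
Many signals in imaging are tensors with far fewer degrees of freedom than entries. Such a tensor $\hat\cX$ can be recovered from incomplete measurements $\cB=\cA*\hat\cX$, where $*$ is the t-product \cite{KM}, by solving
\begin{equation}\label{eq:model}
\min_{\cX\in\R^{N_2\times K\times N_3}}f(\cX)\quad\text{s.t.}\quad\cA*\cX=\cB .
\end{equation}
A typical objective is $f=\frac12\|\cdot\|_F^2+\lambda R$, where $R$ promotes sparsity or low rank. For scalar Gaussian measurements, the number of equations needed is the statistical dimension $\delta$ of the descent cone of $f$ at $\hat\cX$ \cite{CRPW,ALMT}. It is often much smaller than the number $n$ of unknowns.

Kaczmarz algorithms are attractive for this problem because each iteration reads one equation. The randomized method of Strohmer and Vershynin \cite{SV} has a counterpart for strongly convex objectives \cite{LSW,SL}, which Chen and Qin \cite{CQ} extended to tensors. For $1$-strongly convex $f$, they prove convergence when the stepsize satisfies $t<2/N_3$. Later analyses of constant steps also stay inside the classical range $t<2$ \cite{DS,LDY}. However, the first experiment in \cite{CQ} recovers a $10$-sparse vector in $\R^{1000}$ with $t=40$. We ask \emph{how long the steps may be, and which property of $f$ decides this.}

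The closest results that we know concern other iterations. Averaging a batch of rows permits over-relaxation, but does not lower the bound on the total work \cite{TL}. Mansour and Yilmaz \cite{MY} accelerate the Kaczmarz method by estimating the support. Jeong and Needell \cite{JN} justify the step $n/m$ for $m$ rows of a bounded orthonormal system when each sweep ends with hard thresholding. A similar step for singular value thresholding is supported by a heuristic in \cite{CCS}. Rates governed by the structure of the signal are known for projected gradient descent, which uses all equations in every step and a constraint radius \cite{ANW,ORS}, and for stochastic methods with special schedules for sparse or low-rank models \cite{SWL,JKT}.

We leave the algorithm of \cite{CQ} unchanged and allow any strongly convex objective. There are three contributions.
\begin{enumerate}
\item For independent Gaussian measurements, we prove convergence with high probability for $t$ up to $(2-o(1))n/\delta$ as $\delta\to\infty$, and we show that the constant $2$ cannot be improved. Thus $2n/t$ has to exceed the same threshold as the number of measurements in convex recovery. The proof does not use sparsity or low rank of the iterates.
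\item For a fixed t-product system with random slice selection, we give a deterministic criterion for long steps. For a Gaussian matrix with $m\gtrsim\delta$ rows, it allows $t$ of order $n/(\delta\log(m/\delta))$.
\item We obtain linear rates whose condition number does not involve the sensing tensor. At a fixed condition number, order $\delta$ iterations halve the error, whereas steps $t<2$ need order $n$.
\end{enumerate}

Section~\ref{sec:pre} collects the convex and tensor background. Section~\ref{sec:main} contains the two convergence theorems and the matching divergence result. Section~\ref{sec:app} treats special cases, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We identify $\R^{N_2\times K\times N_3}$ with $\R^n$, and use lowercase letters when the tensor structure plays no role. The Euclidean or Frobenius norm is $\|\cdot\|$, and $P_V$ is the projection onto a closed convex set $V$. The letters $c,C$ denote positive absolute constants that may change from line to line. The vector $g$ is standard Gaussian and independent of the algorithm, and $\E_g$ averages over $g$ only. We use Gaussian concentration in the following form: if $\varphi$ is $1$-Lipschitz, then
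\begin{equation}\label{eq:conc}
\E\exp(u\varphi(g))\le\exp\big(u\E\varphi(g)+u^2/2\big)\quad(u\in\R),\qquad \operatorname{Var}\varphi(g)\le1 .
\end{equation}

\subsection{Convex Optimization Basics}
Throughout, $f:\R^n\to\R$ is $1$-strongly convex. The $\alpha$-strongly convex case follows on replacing $(f,t)$ by $(f/\alpha,t/\alpha)$. Recall that $x=\nabla f^*(z)$ if and only if $z\in\partial f(x)$. Fix the ground truth $\hat x$ and put
\[
\Omega=\partial f(\hat x),\qquad \sigma(e)=\max_{p\in\Omega}\ip{p,e},\qquad
d(z)=\dist(z,\Omega)=\max_{\|e\|\le1}\{\ip{z,e}-\sigma(e)\}.
\]
We assume $0\notin\Omega$, since otherwise the algorithm starts at $\hat x$. For $z\in\R^n$, let
\[
e(z)=\nabla f^*(z)-\hat x,\qquad J(z)=\min_{p\in\Omega}\ip{z-p,e(z)} .
\]
Strong monotonicity of $\partial f$ gives $\|e(z)\|^2\le J(z)\le d(z)\|e(z)\|$. Hence
\begin{equation}\label{eq:basic}
\|e(z)\|^2\le J(z)\le d(z)^2 .
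\end{equation}

\begin{definition}
The \textbf{width} of $f$ at $\hat x$ is
\[
w=\inf_{\tau>0}\E\dist(g,\tau\Omega)=\inf_{\rho>0}\E\,d(\rho g)/\rho .
\]
The \textbf{condition number} $\kappa\in[1,\infty]$ is the least constant such that $d(z)^2\le\kappa J(z)$ for all $z$.
\end{definition}

The number $\kappa$ replaces the admissibility constant of \cite{CQ}, and it is needed only for rates. The statistical dimension of the descent cone is $\delta=\E\dist(g,\bigcup_{\tau\ge0}\tau\Omega)^2$. The next lemma, a variant of estimates in \cite{ALMT,FM}, shows that $w^2/\delta\to1$ as $\delta\to\infty$.

\begin{lemma}
We have $\sqrt\delta-1\le w\le\sqrt\delta+14$.
\end{lemma}
\begin{proof}
The random function $\varphi(\tau)=\dist(g,\tau\Omega)$ is convex and coercive on $[0,\infty)$. Its minimum $\varphi_*$ satisfies $\sqrt\delta-1\le\E\varphi_*\le\sqrt\delta$ by \eqref{eq:conc}. This gives the lower bound.

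Let $\tau_0$ minimize $\E\varphi$, let $[a,b]=\{\tau\ge0:\E\varphi(\tau)\le w+5\}$, and let $\tau_1=(a+b)/2$. The five variables $\varphi(a),\varphi(b),\varphi(\tau_0),\varphi(\tau_1),\varphi_*$ have variance at most one. So for some $g$ they are all within $\sqrt5$ of their means. For this $g$ we have $\varphi(b)>\varphi(\tau_0)$, and also $\varphi(a)>\varphi(\tau_0)$ unless $a=0$. Thus $\varphi$ has a minimizer in $[a,b]$. Reflecting it about $\tau_1$ gives
\[
\varphi_*\ge2\varphi(\tau_1)-\max\{\varphi(a),\varphi(b)\}\ge w-5-3\sqrt5 .
\]
Hence $\E\varphi_*\ge w-5-4\sqrt5>w-14$.
\end{proof}

\subsection{Tensor Basics}
Let $F$ be the unitary discrete Fourier transform along the third dimension, and let $F(\cX)_l$ be the $l$th frontal slice of $F(\cX)$. For $\cA\in\R^{N_1\times N_2\times N_3}$, the t-product is determined by
\begin{equation}\label{eq:tprod}
F(\cA*\cX)_l=\sqrt{N_3}\,F(\cA)_lF(\cX)_l,\qquad l=1,\dots,N_3 .
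\end{equation}
Its adjoint is multiplication by the transposed tensor $\cA^T$. We write $\cA(i)=\cA(i,:,:)$ for a horizontal slice. Our examples use the regularizers
\begin{equation}\label{eq:regs}
\|\cX\|_1,\qquad \|\cX\|_{2,1}=\sum_j\|\cX(j)\|,\qquad \|\cX\|_{\rm tnn}=\sum_l\|F(\cX)_l\|_* .
\end{equation}
Each is a sum of nuclear norms of blocks. The blocks are the entries, the vectorized horizontal slices, and the Fourier slices, respectively. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest nonzero singular values among the blocks of $\hat\cX$. The following lemma is modeled on the $\ell_1$ estimates in \cite{LY,SL}.

\begin{lemma}\label{lem:kappa}
If $f=\frac12\|\cdot\|^2+\lambda R$ with $R$ as in \eqref{eq:regs}, then $\kappa\le1+4\lambda/\sigma_{\min}$.
\end{lemma}
\begin{proof}
View tensors as block diagonal matrices, and let $\hat x=U\Sigma V^*$ be the blockwise compact SVD. Write $z=x+\lambda G$ with $G\in\partial R(x)$, so that $G$ is a contraction and $\ip{G,x}=R(x)$. Put $e=x-\hat x$ and $\Gamma=R(\hat x)-\ip{G,\hat x}$. Since $\sigma(e)\le\ip{\hat x,e}+\lambda(R(x)-R(\hat x))$, we have $J(z)\ge\|e\|^2+\lambda\Gamma$.

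The matrix $\hat G=UV^*+(I-UU^*)G(I-VV^*)$ belongs to $\partial R(\hat x)$, and
\[
\|G-\hat G\|^2\le\|GV-U\|^2+\|G^*U-V\|^2\le4\sum_i(1-\operatorname{Re}u_i^*Gv_i)\le4\Gamma/\sigma_{\min}.
\]
Therefore $d(z)\le\|e\|+2\lambda\sqrt{\Gamma/\sigma_{\min}}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Tensor Recovery with Long Steps}\label{sec:main}
We study Algorithm~\ref{alg}, and abbreviate $z_k=\cZ^{(k)}$, $x_k=\cX^{(k)}$, $e_k=e(z_k)$ and $J_k=J(z_k)$. Expectation given the first $k$ steps is denoted by $\E_k$. Scalar measurements $\ip{a_i,\hat x}$ of a tensor are included: vectorize it, so that $(N_2,K,N_3)$ becomes $(n,1,1)$.

\begin{algorithm}[ht]
\caption{Regularized Kaczmarz Algorithm \cite{CQ}}\label{alg}
\begin{algorithmic}
\State\textbf{Input:} $\cA$, $\cB=\cA*\hat\cX$, slice indices $i(k)$, stepsize $t>0$.
\State\textbf{Initialize:} $\cZ^{(0)}=0$, $\cX^{(0)}=\nabla f^*(0)$.
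\For{$k=0,1,\dots$}
\State $\cZ^{(k+1)}=\cZ^{(k)}+t\,\cA(i(k))^T*\big(\cB(i(k))-\cA(i(k))*\cX^{(k)}\big)/\|\cA(i(k))\|^2$
\State $\cX^{(k+1)}=\nabla f^*(\cZ^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis with Independent Measurements}
In this subsection $n\ge3$, and every step uses a new scalar Gaussian measurement. This describes streaming data, and also the first sweep of the cyclic algorithm on a Gaussian system. The iteration is
\begin{equation}\label{eq:fresh}
z_{k+1}=z_k-t\ip{\omega_k,e_k}\omega_k ,
\end{equation}
where the $\omega_k$ are independent and uniform on the unit sphere. Put
\[
\eta=\frac t{n-2},\qquad \gamma_k=t\ip{\omega_k,e_k/\|e_k\|}^2,
\]
with any unit vector in place of $e_k/\|e_k\|$ if $e_k=0$. Each $\gamma_k$ is independent of the past, and their common law satisfies
\begin{equation}\label{eq:gamma}
\E\gamma=t/n\ge\eta/3,\qquad \Pr(\gamma>\eta u)\le2\exp(-u/2).
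\end{equation}
Splitting $\omega_k$ along $e_k$ and $e_k^\perp$ gives
\begin{equation}\label{eq:split}
z_{k+1}=z_k-\gamma_ke_k+\varsigma_k\omega_k',\qquad \varsigma_k^2=\gamma_k(t-\gamma_k)\|e_k\|^2\le t\gamma_kJ_k .
\end{equation}
Given the past and $\gamma_k$, the vector $\omega_k'$ is uniform on the unit sphere of $e_k^\perp$.

The classical analysis pays for the full length of the last term in \eqref{eq:split} at every step, which forces $t<2$. We instead set aside a budget $v$ of Gaussian variance for all future steps, and measure the distance to $\Omega$ after this noise has been added. The idea of including future randomness in a potential comes from online learning \cite{RSS}. For $\beta>0$ and $0\le v<1/\beta$, define
\[
\Psi(z,v)=\E_g\exp\Big(\frac\beta2\,d(z+\sqrt v\,g)^2\Big)\ge1 .
\]
This function is convex in $z$ and satisfies $\E_g\Psi(z+\sqrt{v'}g,v)=\Psi(z,v+v')$. In particular, it is nondecreasing in $v$. The next lemma shows that the smoothing loses none of the progress made toward $\Omega$.

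\begin{lemma}\label{lem:fejer}
Let $0<v<1/\beta$ and $b\in\R$. If $\|z'-p\|^2\le\|z-p\|^2-2b$ for every $p\in\Omega$, then
\[
\Psi(z',v)\le\exp\Big(-\frac{\beta b}{1-\beta v}\Big)\Psi(z,v).
\]
\end{lemma}
\begin{proof}
Completing the square gives
\[
\frac\beta2\|u-p\|^2-\frac{\|u-z\|^2}{2v}
=\frac{\beta\|z-p\|^2}{2(1-\beta v)}-\frac{1-\beta v}{2v}\Big\|u-\frac{z-\beta vp}{1-\beta v}\Big\|^2 .
\]
Write $\Psi$ as an integral over $u=z+\sqrt v\,g$, and translate $u$ by $z/(1-\beta v)$. Then
\[
\Psi(z,v)=(2\pi v)^{-n/2}\int\min_{p\in\Omega}\exp\Big(\frac{\beta\|z-p\|^2}{2(1-\beta v)}-\frac{1-\beta v}{2v}\Big\|u+\frac{\beta vp}{1-\beta v}\Big\|^2\Big)du .
\]
Now $z$ appears only through the numbers $\|z-p\|^2$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:key}
Let $0<\theta<1/2$ and $0<\nu\le2(1-\theta)/\eta$. Start \eqref{eq:fresh} at any $z_0$, and suppose that for some $\rho>0$,
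\[
\big(\E_g\,d(z_0+\rho g)\big)^2\le(1-2\theta)\nu\rho^2 .
\]
Put $v_k=\rho^2-\eta\sum_{j<k}\gamma_jJ_j$. With probability at least $1-C\exp(-c\theta^2\nu)$, we have $\sum_kJ_k<\infty$ and
\begin{equation}\label{eq:inv}
v_k>0,\qquad \E_g\,d(z_k+\sqrt{v_k}\,g)^2\le\frac{\nu v_k}{1-\theta}\qquad\text{for all }k .
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $\theta^2\nu$ exceeds a large absolute constant. Take $\beta=\theta/\rho^2$. Define
\[
X_k=(1-\beta v_k)^{\nu/2}\,\Psi(z_k,v_k)\quad\text{if }v_k\ge0,\qquad X_k=1\quad\text{otherwise}.
\]
Let $T$ be the first $k$ with $X_k\ge1$. For $k<T$ we have $v_k>0$, and Jensen's inequality gives
\[
\beta\,\E_g\,d(z_k+\sqrt{v_k}\,g)^2\le-\nu\log(1-\beta v_k)\le\frac{\nu\beta v_k}{1-\theta}.
\]
So \eqref{eq:inv} holds when $T=\infty$.

\emph{The initial value.} The variable $\varphi=d(z_0+\rho g)/\rho$ is $1$-Lipschitz in $g$, and $(\E\varphi)^2\le(1-\theta)^2\nu$. Write $\exp(\theta\varphi^2/2)=\E_\zeta\exp(\sqrt\theta\,\zeta\varphi)$ with a standard normal $\zeta$, and apply \eqref{eq:conc}. This gives
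\begin{equation}\label{eq:X0}
X_0\le(1-\theta)^{(\nu-1)/2}\exp\Big(\frac{\theta(\E\varphi)^2}{2(1-\theta)}\Big)\le\sqrt2\exp(-\theta^2\nu/2).
\end{equation}

\emph{One step.} Let $k<T$, and condition on the past and on $\gamma_k$. By \eqref{eq:basic}, Lemma~\ref{lem:fejer} applies to $z=z_k$ and $z'=z_k-\gamma_ke_k$ with
\[
b=\gamma_kJ_k(1-\gamma_k/2)\ge\frac\nu2(v_k-v_{k+1})-\frac12\gamma_k^2J_k\mathbf 1_{\{\gamma_k>2\theta\}} .
\]
Put $r_k=\beta\gamma_k^2J_k\mathbf 1_{\{\gamma_k>2\theta\}}$. We have $1-\beta v_k\ge1/2$ and
\[
\exp\Big(\frac{\beta(v_k-v_{k+1})}{1-\beta v_k}\Big)\ge\frac{1-\beta v_{k+1}}{1-\beta v_k}.
\]
The lemma therefore yields
\begin{equation}\label{eq:drift}
(1-\beta v_{k+1})^{\nu/2}\,\Psi(z',v_k)\le\exp(r_k)X_k .
\end{equation}
If $v_{k+1}<0$, the left side exceeds $1=X_{k+1}$. Since $X_k<1$, this case can occur only when $\gamma_k>2\theta$.

Suppose that $v_{k+1}\ge0$. Realize $\omega_k'$ as the direction of $P_{e_k^\perp}g'$ for a standard Gaussian vector $g'$. Then $\E[g'\,|\,\omega_k']=\chi\omega_k'$, where $\chi=\E\|P_{e_k^\perp}g'\|\ge\sqrt{n-2}$. By \eqref{eq:split}, $\varsigma_k^2/\chi^2\le v_k-v_{k+1}$. Averaging over $\omega_k'$ and using Jensen's inequality, we get
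\[
\E\,\Psi(z_{k+1},v_{k+1})\le\E\,\Psi(z'+\varsigma_kg'/\chi,v_{k+1})\le\Psi(z',v_k).
\]
In both cases, \eqref{eq:drift} gives $\E_k[\exp(-r_k)X_{k+1}]\le X_k$. Thus $X_k\exp(-\sum_{j<k}r_j)$, stopped at $T$, is a nonnegative supermartingale. The maximal inequality and Markov's inequality give
\begin{equation}\label{eq:ville}
\Pr(T<\infty)\le3X_0+\Pr\Big(\sum_{k<T}r_k>1\Big)\le3X_0+\E\sum_{k<T}r_k .
\end{equation}

\emph{The exceptional steps.} A step with $\gamma_k\le2\theta$ and $k<T$ leaves $v_{k+1}\ge0$. Therefore
\[
\E[\gamma\mathbf 1_{\{\gamma\le2\theta\}}]\;\E\sum_{k<T}J_k=\E\sum_{k<T}\gamma_kJ_k\mathbf 1_{\{\gamma_k\le2\theta\}}\le\rho^2/\eta .
\]
In particular, $\sum_{k<T}J_k<\infty$ almost surely. Since $2\theta/\eta\ge\theta\nu$ is large, \eqref{eq:gamma} also gives
\[
\E\sum_{k<T}r_k\le\frac\theta\eta\cdot\frac{\E[\gamma^2\mathbf 1_{\{\gamma>2\theta\}}]}{\E[\gamma\mathbf 1_{\{\gamma\le2\theta\}}]}\le C\exp(-\theta\nu/4).
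\]
Insert this bound and \eqref{eq:X0} into \eqref{eq:ville}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:fresh}
Let $f$ be any $1$-strongly convex function, let $0<\eps<1$, and suppose that
\[
t\le(1-\eps)\,\frac{2(n-2)}{w^2}.
\]
Start \eqref{eq:fresh} at $z_0=0$.
\begin{enumerate}
\item[(a)] With probability at least $1-C\exp(-c\eps^2n/t)$, the iterates $x_k$ converge to $\hat x$.
\item[(b)] Let $\kappa<\infty$ and let $\ell\ge1$ be an integer. With probability at least $1-C\ell\exp(-c\eps^2n/t)$,
\[
\|x_k-\hat x\|\le d(z_k)\le\frac{10}\eps\,2^{-\ell}d(0)\qquad\text{for all }k\ge\frac{1200\,\kappa\ell}{\eps^2}\cdot\frac nt .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\theta=\eps/10$ and $\nu=2(1-7\theta)/\eta$. Then $(1-2\theta)\nu>2(1-\eps)/\eta\ge w^2$. So Proposition~\ref{prop:key} applies for some $\rho$, and $\sum_k\|e_k\|^2\le\sum_kJ_k<\infty$.

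(b) Call $z$ \emph{good} if $\E_g\,d(z+\rho g)\le(1-3\theta)\sqrt{2/\eta}\,\rho$ for some $\rho>0$. Since $(1-7\theta)/(1-\theta)\le(1-3\theta)^2$, all iterates are good on the event \eqref{eq:inv} obtained in (a).

Consider a run started at a good point $z$. If $d(z)=0$, the run is stationary. Otherwise put $\rho'=\min\{\rho,\ \theta^{-1}\sqrt{\eta/2}\,d(z)\}$. If $\rho'<\rho$, convexity of $d$ gives
\[
\E_g\,d(z+\rho'g)\le d(z)+\frac{\rho'}\rho\E_g\,d(z+\rho g)\le(1-2\theta)\sqrt{2/\eta}\,\rho' .
\]
The resulting bound also holds if $\rho'=\rho$. Apply Proposition~\ref{prop:key} with $\rho'$ and $\nu=2(1-2\theta)/\eta$. By \eqref{eq:inv} and Jensen's inequality, outside an event of probability $C\exp(-c\eps^2/\eta)$ the run satisfies
\[
\sum_j\gamma_jJ_j\le\frac{d(z)^2}{2\theta^2},\qquad \sup_jd(z_j)\le\frac{d(z)}\theta .
\]
Let $N=\lceil12\kappa/(\theta^2\eta)\rceil$. By \eqref{eq:gamma} and Bernstein's inequality, $\sum_{j<N}\gamma_j\ge\eta N/6$ except with probability $\exp(-cN)$. Then
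\[
\min_{j<N}d(z_j)^2\le\kappa\min_{j<N}J_j\le\frac{3\kappa\,d(z)^2}{\theta^2\eta N}\le\frac{d(z)^2}4 .
\]
So $d$ halves within $N-1\le1200\kappa n/(\eps^2t)$ steps. By the strong Markov property, we may apply this at time $0$ and at each of the first $\ell$ halving times at which the iterate is good. A union bound with the event in (a) proves (b).
\end{proof}

\begin{remark}
The factor $n/t$ in (b) is necessary. The Bregman distance $D(z)=f^*(z)-\ip{z,\hat x}+f(\hat x)$ is convex with gradient $e(z)$, and $\frac12\|e(z)\|^2\le D(z)\le\frac12d(z)^2$. Hence
\[
D(z_{k+1})\ge D(z_k)-\gamma_k\|e_k\|^2\ge(1-2\gamma_k)D(z_k),\qquad\E\gamma_k=t/n .
\]
For $t<2$, halving $D$ therefore takes order $n$ iterations, whatever the regularizer.
\end{remark}

Next we show that the constant $2$ in Theorem~\ref{thm:fresh} is optimal.

\begin{proposition}\label{prop:sharp}
Let $0<\eps<1$, and let $L$ be a subspace whose dimension $l$ is sufficiently large in terms of $\eps$. Suppose that there are $\hat z$ and $r>0$ such that $P_L(z-\hat z)=P_Le(z)$ whenever $\|e(z)\|\le r$. If $t\ge2(1+\eps)n/l$, then for \eqref{eq:fresh} started at $0$ we have $\Pr(x_k\to\hat x)=0$.
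\end{proposition}
\begin{proof}
Put $u_k=P_L(z_k-\hat z)$, so that $u_{k+1}=u_k-t\ip{\omega_k,e_k}P_L\omega_k$. If $e_k\ne0$, then almost surely $u_{k+1}\ne0$, and hence $e_{k+1}\neq0$. Thus $u_k\ne0$ for all $k\ge1$.

Consider a step $k\ge1$ with $\|e_k\|\le r$. Set
\[
a=\frac{\ip{\omega_k,u_k}}{\|u_k\|},\quad b=\frac{\ip{\omega_k,e_k-u_k}}{\|u_k\|},\quad q=t\|P_L\omega_k\|^2,\quad \phi=\frac{a^2}{\|P_L\omega_k\|^2}.
\]
The ratio $\|u_{k+1}\|^2/\|u_k\|^2$ equals $\Gamma(b)=1+tq(a+b)^2-2ta(a+b)\ge1-\phi$. Given $P_L\omega_k$, the variable $b$ is symmetric, because $e_k-u_k\perp L$. Expanding and using $ta^2=q\phi$, we find
\[
\Gamma(b)\Gamma(-b)=1+2q(q-2)\phi+2tqb^2(1-2\phi)+t^2\big((q-2)a^2-qb^2\big)^2 .
\]
On the event $E=\{q\ge2+\eps,\ \phi\le1/2\}$, this product is at least $1+4\eps\phi$ and each factor is at least $1/2$. So on $E$ the average of $\xi=\min\{\log\Gamma(b),2\}$ over the two signs of $b$ is at least $\eps\phi$.

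The variable $\phi$ has the Beta$(\frac12,\frac{l-1}2)$ law, so $\E\phi=1/l$ and $\E\log^2(1-\phi)\le C$. Since $\E q\ge2+2\eps$, concentration on the sphere gives $\Pr(E^c)\le C\exp(-c\eps^2l)$. For large $l$ it follows that
\[
\E_k\xi\ge\eps/l-C\sqrt{\Pr(E^c)}\ge\eps/(2l),\qquad \E_k\xi^2\le C .
\]
By the strong law for martingales, $\|u_k\|\to\infty$ almost surely on the event that $\|e_k\|\le r$ eventually. On that event $\|u_k\|\le\|e_k\|$ eventually, so the event has probability zero.
\end{proof}

\begin{example}
Let $f(x)=\frac12\|x\|^2+\lambda\|P_{L^\perp}x\|$ and $0\ne\hat x\in L$. Proposition~\ref{prop:sharp} applies with $\hat z=\hat x$. Here $w\ge\E\|P_Lg\|$, and the choice $\tau=\lambda^{-1/2}$ shows that $w\to\E\|P_Lg\|$ as $\lambda\to\infty$. So $l-1\le w^2\le l$ for large $\lambda$. As $l\to\infty$, the probability of convergence drops from $1-o(1)$ to $0$ at $t=(2+o(1))n/w^2$.
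\end{example}

\subsection{Convergence Analysis with a Random Sequence}
We now fix $\cA$ and draw the indices independently with $\Pr(i(k)=i)=\|\cA(i)\|^2/\|\cA\|^2$, as in \cite{CQ}. In this subsection $\eta=t/N_2$, and $\Phi_ke=\sqrt{N_2}\,\cA(i(k))*e/\|\cA(i(k))\|$. The iteration becomes
\[
z_{k+1}=z_k-\eta\,\Phi_k^T\Phi_ke_k .
\]
Put $H=\E\,\Phi_k^T\Phi_k$ and $\|e\|_H^2=\ip{e,He}=N_2\|\cA*e\|^2/\|\cA\|^2$. Fix $M>230$, set $\rho=M\,d(0)$, and define
\[
|e|=\max\{\|e\|,\sigma(e)/\rho\},\qquad V=\{e:|e|\le1\},\qquad |z|_\circ=\sup_{e\in V}|\ip{z,e}| .
\]
Then $|\cdot|_\circ$ is a norm, $|z|_\circ\le\|z\|$, and $\ip{z,e}\le|z|_\circ|e|$.

\begin{definition}
For $\Lambda\ge1$, we call $\cA$ \textbf{$\Lambda$-regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] $\big|\|e\|_H-\|e\|\big|\le1/2$ for all $e\in V$.
\item[(R2)] $\|\Phi_ke\|^2\le\Lambda$ for all $e\in V$. Moreover, for every finite sequence $h_k$ in which $h_k$ depends only on $i(0),\dots,i(k-1)$,
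\[
\E\Big|\sum_k(H-\Phi_k^T\Phi_k)h_k\Big|_\circ^2\le\Lambda\,\E\sum_k\|h_k\|_H^2 .
\]
\end{enumerate}
\end{definition}

Condition (R1) is a restricted isometry condition of the kind used in \cite{ANW}. It forces $\sigma(e)>0$ for every nonzero $e$ with $\cA*e=0$. In particular, $\hat x$ is the solution of \eqref{eq:model}.

\begin{theorem}\label{thm:fixed}
Let $\cA$ be $\Lambda$-regular and let $t\le N_2/(40\Lambda)$. There is an event $G$ of probability at least $1-(230/M)^2$ on which $x_k\to\hat x$ almost surely. If $\kappa<\infty$, then for every $k$,
\begin{equation}\label{eq:rate}
\E\Big[\mathbf 1_G\sum_{j\ge k}\|x_j-\hat x\|^2\Big]\le\frac{16N_2}t\Big(1-\frac t{16\kappa N_2}\Big)^kd(0)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Write $z_k=W_k-HS_k$, where
\[
S_k=\eta\sum_{j<k}e_j,\qquad W_k=\eta\sum_{j<k}(H-\Phi_j^T\Phi_j)e_j .
\]
The sequence $W_k$ is a martingale. Let $T$ be the first $k$ with $\max\{|W_k|_\circ,\|S_k\|_H\}>\rho/40$, and let $G=\{T=\infty\}$.

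\emph{Bounds before time $T$.} Let $k<T$. By (R1), $|HS_k|_\circ\le\frac32\|S_k\|_H$, so $|z_k|_\circ\le\rho/16$. For $\|e\|\le1$, the quantity $\ip{z_k,e}-\sigma(e)$ is negative if $\sigma(e)>\rho$, and is at most $\rho/16+d(0)$ otherwise. Hence $\|e_k\|\le d(z_k)\le\rho/10$. Next, $J_k\ge0$ gives $\sigma(e_k)\le\ip{z_k,e_k}\le\rho|e_k|/16$. Therefore
\begin{equation}\label{eq:cone}
|e_k|=\|e_k\|,\qquad \|e_k\|_H^2\le\tfrac94\|e_k\|^2\le\tfrac94J_k .
\end{equation}
By (R2), $|W_{k+1}-W_k|_\circ\le2\eta\Lambda\|e_k\|\le\rho/40$. So $|W_k|_\circ\le\rho/20$ for all $k\le T$.

\emph{An energy inequality.} Fix $k<N$, condition on the first $k$ steps, and suppose that $k<T$. Put
\[
\tau=\min\{T,N\},\qquad S=S_\tau-S_k,\qquad W=W_\tau-W_k .
\]
Choose a random $p\in\Omega$ with $\ip{p,S}=\sigma(S)$. Although $p$ depends on the future, $\E_jp$ lies in $\Omega$ by convexity. So for $k\le j<\tau$,
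\[
J_j\le\ip{z_j-\E_jp,e_j}=\E_j\ip{z_k+W-p,e_j}-\ip{H(S_j-S_k),e_j}.
\]
Multiply by $\eta$ and sum. With all sums taken over $k\le j<\tau$, we obtain
\begin{equation}\label{eq:energy}
\eta\,\E_k\sum J_j\le\E_k\Big[\ip{z_k+W,S}-\sigma(S)-\frac12\|S\|_H^2+\frac{\eta^2}2\sum\|e_j\|_H^2\Big].
\end{equation}

Let $q=P_\Omega z_k$, $\Delta=\sigma(S)-\ip{q,S}\ge0$ and $a=d(z_k)+|W|_\circ$. The bounds above give $|q|_\circ\le\rho/2$ and $a\le\rho/2$. If $|S|=\sigma(S)/\rho$, then $\rho|S|\le\Delta+\rho|S|/2$, so $a|S|\le\Delta$. Otherwise $|S|=\|S\|\le2\|S\|_H$ by (R1). In both cases,
\[
\ip{z_k+W,S}-\sigma(S)\le a|S|-\Delta\le2a\|S\|_H\le8d(z_k)^2+8|W|_\circ^2+\tfrac14\|S\|_H^2 .
\]
Insert this into \eqref{eq:energy}, and apply (R2) with $h_j=\eta e_j\mathbf 1_{\{k\le j<\tau\}}$. By \eqref{eq:cone} and the inequality $\frac94(8\Lambda+\frac12)\eta^2\le\eta/2$, we get
\begin{equation}\label{eq:closed}
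\frac\eta2\,\E_k\sum J_j+\frac14\E_k\|S\|_H^2\le8\,d(z_k)^2 .
\end{equation}

\emph{Conclusion.} For $k=0$, \eqref{eq:closed} and (R2) give $\E\|S_\tau\|_H^2\le32d(0)^2$ and $\E|W_\tau|_\circ^2\le d(0)^2$. By Markov's inequality, $\Pr(T\le N)\le33\cdot40^2/M^2\le(230/M)^2$ for every $N$.

Let $U_k=\E\sum_{k\le j<T}J_j$, and let $N\to\infty$ in \eqref{eq:closed}. Then $U_0\le16d(0)^2/\eta$, which proves convergence on $G$. Moreover,
\[
U_k\le\frac{16}\eta\E\big[d(z_k)^2\mathbf 1_{\{k<T\}}\big]\le\frac{16\kappa}\eta(U_k-U_{k+1}).
\]
Hence $U_{k+1}\le(1-\eta/(16\kappa))U_k$, and \eqref{eq:rate} follows from \eqref{eq:basic}.
\end{proof}

\section{Special Cases}\label{sec:app}
From now on $M=2300$, so that $\Pr(G)\ge0.99$. Any other fixed confidence level only changes the constants.

\subsection{Gaussian Systems with an Arbitrary Objective}
Let $A\in\R^{m\times n}$ have independent standard Gaussian entries and rows $a_i^T$. We use two known results about a subset $V$ of the unit ball with Gaussian width $w_V=\E\sup_{e\in V}\ip{g,e}$. The matrix deviation inequality \cite{LMPV} states that, with probability at least $1-2\exp(-u^2)$,
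\begin{equation}\label{eq:dev}
\sup_{e\in V}\big|\|Ae\|-\sqrt m\|e\|\big|\le C(w_V+u).
\end{equation}
The majorizing measure theorem \cite{Tal} provides sets $V_l\subset V$ of at most $2^{2^l}$ points such that
\begin{equation}\label{eq:mm}
\sup_{e\in V}\sum_{l\ge0}2^{l/2}\dist(e,V_l)\le Cw_V .
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $f$ be any $1$-strongly convex function, let $\bar w\ge\max\{w,1\}$, and suppose that $C\bar w^2\le m\le n$. With probability at least $1-C\exp(-c\bar w^2)$ over $A$, the conclusions of Theorem~\ref{thm:fixed} hold, with $N_2=n$, for every
\[
t\le\frac{c\,n}{\bar w^2\log(3m/\bar w^2)} .
\]
\end{theorem}
\begin{proof}
Put $L=2\log(3m/\bar w^2)$. We show that $A$ is $C\bar w^2L$-regular. For $e\in V$ and $\tau>0$, we have $\ip{g,e}\le\dist(g,\tau\Omega)+M\tau d(0)$. Jensen's inequality gives $\tau d(0)\le\E\dist(g,\tau\Omega)$. Hence $w_V\le(M+1)w\le C\bar w$. Outside an event of probability $C\exp(-cn)$, all rows satisfy $0.9n\le\|a_i\|^2\le1.1n$. Then (R1) follows from \eqref{eq:dev} with $u=\bar w$.

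For (R2), let $l_0$ be the least integer with $2^{l_0}\ge\bar w^2$. Expand $e\in V$ as its nearest point in $V_{l_0}$ plus the successive differences of its nearest points in the later sets $V_l$. By \eqref{eq:mm}, there are deterministic sets $U_l$ of at most $4^{2^l}$ unit vectors such that
\begin{equation}\label{eq:atoms}
|z|_\circ\le C\bar w\sup_{l\ge l_0,\ u\in U_l}2^{-l/2}|\ip{z,u}| .
\end{equation}
As in the analysis of multiplier processes \cite{Men}, we separate large and small coordinates. Write $Au=u'+u''$, where $u'$ is obtained by clipping the entries of $Au$ to $[-\sqrt L,\sqrt L]$. Then $\E\|u''\|^2\le m\exp(-L/2)\le2^l$, and $\|u''\|$ is a $1$-Lipschitz function of $Au$. By \eqref{eq:conc} and a union bound,
\[
\|u''\|\le4\cdot2^{l/2}\qquad\text{for all }l\ge l_0,\ u\in U_l,
\]
except with probability $2\exp(-3\bar w^2)$. Fix a matrix $A$ with all these properties. By \eqref{eq:atoms}, $|a_i|_\circ\le C\bar w\sqrt L$, which is the first part of (R2).

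For the second part, write $\Phi_k^T\Phi_kh_k=A^Ty_k$, where $y_k\in\R^m$ is supported on the single coordinate $i(k)$. Then $\E_k\|y_k\|^2\le2\|h_k\|_H^2$. Define
\[
Y_k=\sum_{j<k}(y_j-\E_jy_j),\qquad Q=\sum_j\big(\|y_j\|^2+\E_j\|y_j\|^2\big),\qquad
\Xi_k=\sup_{l\ge l_0,\ u\in U_l}\frac{|\ip{Y_k,u'}|}{2^{l/2}\sqrt L},
\]
and let $\Xi=\max_k\Xi_k$, which is a bounded variable. By \eqref{eq:atoms}, $|A^TY_k|_\circ\le C\bar w(\|Y_k\|+\sqrt L\,\Xi)$. Since $\E\|Y_k\|^2\le\E Q\le4\E\sum_j\|h_j\|_H^2$, it remains to prove $\E\,\Xi^2\le C\E Q$.

Fix $u$, and let $\Delta_j$ be the increments of $\ip{Y_k,u'}/\sqrt L$. Because $y_j$ has at most one nonzero entry, $|\ip{y_j,u'}|\le\sqrt L\|y_j\|$. Hence $\Delta_j^2\le2Q$ and $\sum_j(\Delta_j^2+\E_j\Delta_j^2)\le3Q$. As in \cite{BT}, the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ shows that
\[
\exp\Big(\sum_{j<k}\big[\alpha\Delta_j-\tfrac{\alpha^2}2(\Delta_j^2+\E_j\Delta_j^2)\big]\Big)
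\]
is a supermartingale for every $\alpha\in\R$. Taking $\alpha=\pm a/(3q)$ gives
\begin{equation}\label{eq:selfn}
\Pr\Big(\max_k\Big|\sum_{j<k}\Delta_j\Big|\ge a,\ Q\le q\Big)\le2\exp\big(-a^2/(6q)\big).
\end{equation}
The same bound holds conditionally for the increments after a stopping time.

We finish with Burkholder's good-$\lambda$ argument \cite{Bur}. Suppose that $\Xi>2x$ and $Q\le x^2/200$. When $\Xi_k$ first exceeds $x$, it is at most $1.1x$. So for some $l$ and $u\in U_l$, the sum of the $\Delta_j$ later moves by at least $0.9x\,2^{l/2}$. By \eqref{eq:selfn}, the conditional probability of this is at most $\sum_l2\cdot4^{2^l}\exp(-27\cdot2^l)\le1/8$. Thus
\[
\Pr(\Xi>2x)\le\tfrac18\Pr(\Xi>x)+\Pr(200Q>x^2).
\]
Integration against $2x\,dx$ gives $\E\,\Xi^2\le1600\,\E Q$.
\end{proof}

\subsection{Sparse Vector Recovery}
Let $f(x)=\frac12\|x\|^2+\lambda\|x\|_1$, let $\hat x$ have $s$ nonzero entries, and put $b=1+\|\hat x\|_\infty/\lambda$. A coordinatewise computation with $u=\tau\lambda$ gives
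\begin{equation}\label{eq:l1}
w^2\le s(1+b^2u^2)+(n-s)\,\E(|g_1|-u)_+^2 .
\end{equation}
Since $\E(|g_1|-u)_+^2\le\exp(-u^2/2)$, we get $w^2\le2b^2s\log(n/s)+2s$. So for independent measurements and large $s$, Theorem~\ref{thm:fresh} allows steps up to about $n/(b^2s\log(n/s)+s)$. Proposition~\ref{prop:sharp} applies with $L$ the coordinate subspace of the support, and it rules out steps beyond about $2n/s$.

\begin{remark}
For $n=1000$ and $s=10$, the choice $u=2$ in \eqref{eq:l1} gives $w^2<62$ when $\lambda$ is large. The corresponding stepsize $2(n-2)/62$ is about $32$, while the value tuned in \cite{CQ} is $40$. This is only a comparison of scales: that experiment reuses its rows, and our probability bounds are asymptotic.
\end{remark}

\subsection{Sparse Tensor Recovery from t-Product Measurements}
The next result enlarges the range $t<2/N_3$ of \cite{CQ} by a factor of order $N_2N_3/s$, up to logarithms.

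\begin{corollary}
Let $\hat\cX$ have $s$ nonzero horizontal slices, and let $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_{2,1}$ with $\lambda\ge\sigma_{\max}$. Let $\cA$ have independent standard Gaussian entries, with $N_2\ge2$ and $Cs\log(N_2N_3)\le N_1\le N_2$. With probability at least $1-C/(N_2N_3)$, the conclusions of Theorem~\ref{thm:fixed} hold with $\kappa\le1+4\lambda/\sigma_{\min}$ for every
\[
t\le\frac{cN_2}{s\log^2(N_2N_3)} .
\]
\end{corollary}
\begin{proof}
We have $d(0)\le2\lambda\sqrt s$ and $\sigma(e)\ge\lambda\|e\|_{2,1}-3\lambda\sqrt s\|e\|$. So $\|e\|_{2,1}\le C\sqrt s$ on $V$, and $|z|_\circ\le C\sqrt s\max_j\|z(j)\|$.

Each $F(\cA)_l$ is a real or complex standard Gaussian matrix. Let $s'$ be a large constant multiple of $s$. With the stated probability, the following three properties hold. All $\|\cA(i)\|^2$ are within one percent of $N_2N_3$. All entries of $F(\cA)$ have modulus at most $C\sqrt{\log(N_2N_3)}$. Every $F(\cA)_l/\sqrt{N_1}$ preserves the norms of $s'$-sparse vectors to within one percent \cite[Chapter 9]{FR}.

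By \eqref{eq:tprod}, $\big|\|e\|_H-\|e\|\big|\le\|e\|/10$ whenever $e$ has at most $s'$ nonzero horizontal slices. Split $e\in V$ into groups of $s'$ slices in order of decreasing norm. The norms of all groups after the first sum to at most $\|e\|_{2,1}/\sqrt{s'}\le1/10$. This gives (R1).

By \eqref{eq:tprod} again, $\max_j\|(\Phi_k^Ty)(j)\|^2\le C\log(N_2N_3)\|y\|^2$ for all $y$. By duality, $\|\Phi_ke\|^2\le Cs\log(N_2N_3)$ on $V$. For $p\ge2$, martingale differences in $L^p$ satisfy $\E\|\sum\Delta_k\|_p^2\le(p-1)\sum\E\|\Delta_k\|_p^2$ \cite{Pin}. The same holds in $\ell_p(\ell_2)$, which embeds isometrically in $L^p$. For $p=2+\log N_2$, its norm is equivalent to $\max_j\|z(j)\|$ up to an absolute constant. This gives (R2) with $\Lambda=Cs\log^2(N_2N_3)$. The bound on $\kappa$ is Lemma~\ref{lem:kappa}.
\end{proof}

\subsection{Tensor Nuclear Norm Regularized Minimization}
Finally, let $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_{\rm tnn}$ on $\R^{N_2\times K\times N_3}$, with scalar Gaussian measurements $\ip{\cA_i,\hat\cX}$.

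\begin{corollary}
Suppose that all $F(\hat\cX)_l$ have rank at most $r$, and that $\lambda\ge\sigma_{\max}$. Then
\[
w^2\le Cr(N_2+K)N_3,\qquad \kappa\le1+4\lambda/\sigma_{\min}.
\]
In particular, Theorem~\ref{thm:fresh} applies with $\eps=1/2$ and $t=c\min\{N_2,K\}/r$. Its error bound then halves every $C\kappa r(N_2+K)N_3$ iterations.
\end{corollary}
\begin{proof}
Take $\tau\lambda=3(\sqrt{N_2}+\sqrt K)$. Let $F(\hat\cX)_l=U_l\Sigma_lV_l^*$ be compact SVDs. Put $G_l=F(g)_l$ and $G_l^\perp=(I-U_lU_l^*)G_l(I-V_lV_l^*)$, and obtain $W_l$ by clipping the singular values of $G_l^\perp$ at $\tau\lambda$. The slices $\tau U_l(\Sigma_l+\lambda I)V_l^*+W_l$ are conjugate symmetric in $l$, and they define an element of $\tau\Omega$. The distance of the $l$th slice from $G_l$ is at most
\[
\|G_l-G_l^\perp\|+2\tau\lambda\sqrt r+\sqrt{\min\{N_2,K\}}\,\big(\|G_l\|_{\rm op}-\tau\lambda\big)_+ .
\]
The first term has second moment at most $r(N_2+K)$. The last has second moment at most $C$, by \eqref{eq:conc} and $\E\|G_l\|_{\rm op}\le\sqrt2(\sqrt{N_2}+\sqrt K)$. Summing the second moments over $l$ bounds $w^2$, and Lemma~\ref{lem:kappa} bounds $\kappa$.
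\end{proof}

By Theorem~\ref{thm:gauss}, a stepsize of the same order is allowed for a fixed underdetermined system with a large constant multiple of $r(N_2+K)N_3$ equations.

\section{Conclusions and Future Work}\label{sec:con}
A regularizer that reduces the number of Gaussian measurements from $n$ to $\delta$ also lengthens the permissible Kaczmarz step by the factor $n/\delta$. This holds for every strongly convex objective, and the longer step is necessary if the iteration count is to benefit from the structure.

Three questions remain open. First, we have the sharp constant only for independent measurements. With reused rows we lose a large constant and a logarithm, and the success probability over the row order is a fixed number. Second, the threshold $2n/\delta$ is optimal over the class of objectives, but a particular objective may tolerate more: for the $\ell_1$-norm our two bounds differ by a logarithmic factor. Third, we have treated exact data only, and it would be useful to know the best stepsize in the presence of noise.

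\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban, and M. Wainwright, \emph{Fast global convergence of gradient methods for high-dimensional statistical recovery}, Ann. Statist., 40 (2012).
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference, 3 (2014).
\bibitem{BT} B. Bercu and A. Touati, \emph{Exponential inequalities for self-normalized martingales with applications}, Ann. Appl. Probab., 18 (2008).
\bibitem{Bur} D. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab., 1 (1973).
\bibitem{CCS} J.-F. Cai, E. Cand\`es, and Z. Shen, \emph{A singular value thresholding algorithm for matrix completion}, SIAM J. Optim., 20 (2010).
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math., 12 (2012).
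\bibitem{CQ} X. Chen and J. Qin, \emph{Regularized Kaczmarz algorithms for tensor recovery}, arXiv:2102.06852.
\bibitem{DS} K. Du and X.-H. Sun, \emph{Randomized regularized extended Kaczmarz algorithms for tensor recovery}, arXiv:2112.08566.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{FM} R. Foygel and L. Mackey, \emph{Corrupted sensing: novel guarantees for separating structured signals}, IEEE Trans. Inform. Theory, 60 (2014).
\bibitem{JN} H. Jeong and D. Needell, \emph{Linear convergence of reshuffling Kaczmarz methods with sparse constraints}, arXiv:2304.10123.
\bibitem{JKT} A. Juditsky, A. Kulunchakov, and H. Tsyntseus, \emph{Sparse recovery by reduced variance stochastic approximation}, Inf. Inference, 12 (2023).
\bibitem{KM} M. Kilmer and C. Martin, \emph{Factorization strategies for third-order tensors}, Linear Algebra Appl., 435 (2011).
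\bibitem{LY} M.-J. Lai and W. Yin, \emph{Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm}, SIAM J. Imaging Sci., 6 (2013).
\bibitem{LDY} V. Leplat, Z. Dong, and J. Yin, \emph{A unified framework for randomized row-action methods for structured data fitting and constraint geometry}, arXiv:2610.14764.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, \emph{A simple tool for bounding the deviation of random matrices on geometric sets}, in Geometric Aspects of Functional Analysis, Springer, 2017.
\bibitem{LSW} D. Lorenz, F. Sch\"opfer, and S. Wenger, \emph{The linearized Bregman method via split feasibility problems: analysis and generalizations}, SIAM J. Imaging Sci., 7 (2014).
\bibitem{MY} H. Mansour and O. Yilmaz, \emph{A fast randomized Kaczmarz algorithm for sparse solutions of consistent linear systems}, arXiv:1305.3803.
\bibitem{Men} S. Mendelson, \emph{Upper bounds on product and multiplier empirical processes}, Stochastic Process. Appl., 126 (2016).
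\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi, \emph{Sharp time--data tradeoffs for linear inverse problems}, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab., 22 (1994).
\bibitem{RSS} A. Rakhlin, O. Shamir, and K. Sridharan, \emph{Relax and randomize: from value to algorithms}, in Advances in Neural Information Processing Systems, 2012.
\bibitem{SL} F. Sch\"opfer and D. Lorenz, \emph{Linear convergence of the randomized sparse Kaczmarz method}, Math. Program., 173 (2019).
\bibitem{SWL} J. Steinhardt, S. Wager, and P. Liang, \emph{The statistics of streaming sparse regression}, arXiv:1412.4182.
\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009).
\bibitem{Tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014.
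\bibitem{TL} L. Tondji and D. Lorenz, \emph{Faster randomized block sparse Kaczmarz by averaging}, arXiv:2203.10838.
\end{thebibliography}

\end{document}
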